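# The cost of reparametrizing feasible sets: sharp bounds for error bound moduli and Lagrange multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under constant rank-type constraint qualifications, the Mangasarian-Fromovitz condition (MFCQ) can be restored by discarding constraints and turning inequalities into equalities. We study how much this must increase the constant of the local error bound, with Euclidean distance and max-norm residual. Assume the constrained constant rank of the subspace component condition, and let $r\ge1$ be the rank of that component. We prove that the best reduction to MFCQ loses a factor whose worst-case value is exactly $r$, already for linear constraints. If the multiplier set may keep a recession cone of dimension $e$, the factor is at most $\sqrt{r(r+e)/(e+1)}$. This bound is exact if, and only if, $\mathbb R^r$ contains an equiangular tight frame of $r+e+1$ vectors. It is optimal within a factor 6 for $e\le r^2/32$, and asymptotically optimal when $e\to\infty$ and $r/e\to\infty$. For $e=1$, a different selection rule gives the factor $(2r+1)/3$, which is exact for $r\equiv1\pmod 3$. Finally, no finite factor exists if only reducibility to MFCQ and the local error bound are assumed.

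## 1 Introduction

We are concerned with the constraints of the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0, \tag{NLP}$$

whose data $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $\mathcal C^1$. Let $\Omega$ be the feasible set and fix $x^*\in\Omega$.

A degenerate description of $\Omega$ can often be repaired near $x^*$ by deleting some constraints and imposing some inequalities as equalities. Lu [10] obtained MFCQ in this way from the constant rank constraint qualification (CQ). Minchenko [12] did so from the constant rank of the subspace component (CRSC) condition of [3]. Andreani, da Rosa and Secchin [1] developed a theory of these *reparametrizations*. They showed that a weaker condition, constrained CRSC (C-CRSC), gives both a reduction to MFCQ and a local error bound (LEB). Under C-CRSC, such reductions also preserve second-order information [2].

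These results are qualitative, and it is asked in [1, section 7] whether reparametrizing can improve numerical reliability. There is a gain, since the multiplier set becomes compact. There may also be a cost, since redundant constraints help to detect infeasibility.

**Example 1.** *Consider the $r+1$ equations $x_1=0,\dots,x_r=0$ and $x_1+\dots+x_r=0$ in $\mathbb R^r$. To obtain MFCQ, one of them must be deleted. Whichever we choose, there is a point that violates each remaining equation by $\epsilon$ and the deleted one by $r\epsilon$.*

In this paper we measure the cost by the *modulus* of LEB, the constant that converts a residual into a bound on the distance to $\Omega$. We measure the remaining degeneracy by the *excess* of a reparametrization, the dimension of the recession cone of its multiplier set. Excess zero means MFCQ.

Let $r\geq 1$ be the rank of the subspace component. We identify the smallest factor $\ell(r,e)$ such that, under C-CRSC, some reparametrization of excess at most $e$ always has a modulus at most $\ell(r,e)$ times the original one. Writing

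$$W(r,e)=\sqrt{\frac{r(r+e)}{e+1}},$$

we prove that $\ell(r,e)\le W(r,e)$ and obtain the following values.

| Range | Worst-case factor |
|---|---|
| $e=0$ (MFCQ) | $\ell=r$ |
| $e=1$ | $2\lfloor (r+2)/3\rfloor-1\le\ell\le(2r+1)/3$ |
| any $e$ | $\ell=W$ if, and only if, $\mathbb R^r$ has an equiangular tight frame of $r+e+1$ vectors |
| $e\le r^2/32$ | $W/6\le\ell\le W$ |
| $e\to\infty$ and $r/e\to\infty$ | $\ell=(1+o(1))\,r/\sqrt e$ |

All the lower bounds hold for linear constraints in $r+3$ variables. Thus the reduction theorems of [1, 10, 12] cannot be strengthened to preserve the modulus up to any factor smaller than $r$. For large $r$, keeping a single redundant equation saves a third of this cost.

The upper bounds rest on choosing $r+e$ vectors that control a given finite family, and several ingredients are known:

- The bound $r$ for $e=0$ is Auerbach's maximal determinant argument.
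- The inequality behind $W$ belongs to the theory of rectangular maximum-volume submatrices [11].
- For $e$ proportional to $r$, bounds of order $\sqrt r$ appear in convex geometry [4, 5] and in sampling theory [9].
- Families of exactly $r+e+1$ vectors, where only one vector is discarded, are the subject of Welch's bound [14] and of the work of Bukh and Cox [6], whose constructions we use.

To our knowledge, three results are new: the exact correspondence between this selection problem and error bound moduli (Theorems 1 and 2), the characterization of equality for families of arbitrary size (Theorem 3), and the sharp selection theorem for $e=1$ (Theorem 4). The last one improves on the maximum-volume bound and extends a bound of [6] from $r+2$ vectors to any number of vectors.

Section 2 fixes the definitions. In section 3 we reduce the problem to a selection of gradients and show that reducibility to MFCQ alone gives no bound. Section 4 evaluates $\ell(r,e)$, section 5 treats Lagrange multipliers, and section 6 lists what remains open.

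**Notation:** $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $d(\cdot,\cdot)$ are the Euclidean norm, inner product and distance. We set $J(x)=\{j\mid g_j(x)=0\}$, and $z_+$ is the componentwise positive part of $z$. Throughout, $r\ge1$ and $e\ge0$ are integers.

## 2 Preliminaries

The linearized cone $L_\Omega(x^*)$ consists of the directions $d$ with $\langle\nabla h_i(x^*),d\rangle=0$ for all $i$ and $\langle\nabla g_j(x^*),d\rangle\le0$ for $j\in J(x^*)$. Following [3, 12], let

$$J_-=\{j\in J(x^*)\mid\langle\nabla g_j(x^*),d\rangle=0\ \ \forall d\in L_\Omega(x^*)\},\qquad J_+=J(x^*)\setminus J_-.$$

We list the functions $h_1,\dots,h_m$ and $g_j$, $j\in J_-$, as $c_i$, $i\in E$, and put $a_i=\nabla c_i(x^*)$. The span $V$ of these vectors is the *subspace component*, and $r=\dim V$ is its rank. Adding up one suitable direction for each $j\in J_+$ gives a vector $\bar d$ with

$$\langle a_i,\bar d\rangle=0\quad(i\in E),\qquad\langle\nabla g_j(x^*),\bar d\rangle<0\quad(j\in J_+). \tag{1}$$

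**Definition 1** (cf. [1, Definition 2]). *A* reparametrization *of $\Omega$ around $x^*$ is a system*

$$\Omega'=\{x\mid h_{I'}(x)=0,\ g_{J'_=}(x)=0,\ g_{J'}(x)\le0\},$$

*with $J'_=\subseteq J_-$ and $J'\cap J'_==\emptyset$, whose solution set agrees with $\Omega$ near $x^*$.*

The symbols $\Omega$ and $\Omega'$ stand for both the sets and their descriptions. The *residual* of $\Omega$ is $\rho(x)=\|(h(x),g(x)_+)\|_\infty$. The residual $\rho'$ of $\Omega'$ is defined in the same way from its own equalities and inequalities.

**Definition 2.** *The* modulus *$\kappa(\Omega)$ is the infimum of the constants $M>0$ such that*

$$d(x,\Omega)\le M\rho(x)\quad\text{for all $x$ in some neighbourhood of $x^*$}.$$

*LEB holds if $\kappa(\Omega)<\infty$. The modulus $\kappa(\Omega')$ is defined likewise with $\rho'$. The* excess *of $\Omega'$ is the dimension of the cone*

$$\Lambda_0(\Omega')=\Big\{(\lambda,\mu)\ \Big|\ \sum_{i\in I'}\lambda_i\nabla h_i(x^*)+\sum_{j\in J'_=\cup(J'\cap J(x^*))}\mu_j\nabla g_j(x^*)=0,\ \ \mu_{J'\cap J(x^*)}\ge0\Big\}.$$

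Note that $d(x,\Omega')=d(x,\Omega)$ near $x^*$. The cone $\Lambda_0(\Omega')$ is the recession cone of every nonempty multiplier set of $\Omega'$ at $x^*$. It is trivial exactly when $\Omega'$ satisfies MFCQ.

Our upper bounds use only the following hypothesis.

**Assumption 1.** *LEB holds at $x^*$, and each $g_j$ with $j\in J_-$ vanishes at all points of $\Omega$ near $x^*$.*

By [1, Theorem 10 and Corollary 4], C-CRSC implies Assumption 1. In particular the assumption holds under CRSC, that is, when $\{\nabla c_i(x)\mid i\in E\}$ has constant rank near $x^*$. This includes all linear systems.

We now state the selection problem. Let $A=(a_i)$ be a finite family spanning $\mathbb R^r$. For a set $S$ of indices, define

$$\sigma(A,S)=\sup\Big\{\max_i|\langle a_i,w\rangle|\ \Big|\ |\langle a_j,w\rangle|\le1\ \ \forall j\in S\Big\}\in[1,\infty].$$

This number is finite exactly when the vectors $a_j$, $j\in S$, span $\mathbb R^r$. We then say that $S$ *spans*, and linear programming duality gives

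$$\sigma(A,S)=\max_i\ \min\Big\{\|z\|_1\ \Big|\ a_i=\sum_{j\in S}z_ja_j\Big\}. \tag{2}$$

**Definition 3.** *We set $\sigma_e(A)=\min_{|S|\le r+e}\sigma(A,S)$ and $\ell(r,e)=\sup_A\sigma_e(A)$, where $A$ ranges over all finite families spanning $\mathbb R^r$.*

Theorem 3 below shows that $\ell(r,e)$ is finite.

## 3 Reparametrizations and the error bound modulus

In this section we prove that $\ell(r,e)$ is exactly the worst-case factor described in the introduction.

For $S\subseteq E$, let $\Omega_S$ be the system formed by the equalities $c_i(x)=0$, $i\in S$, and the inequalities $g_j(x)\le0$, $j\notin J_-$. We identify $V$ with $\mathbb R^r$ and write $A=(a_i)_{i\in E}$.

**Theorem 1.** *Let Assumption 1 hold. If $S\subseteq E$ spans, then $\Omega_S$ is a reparametrization of excess $|S|-r$, and*

$$\kappa(\Omega_S)\le\sigma(A,S)\,\kappa(\Omega).$$

*Hence, for each $e$, some reparametrization $\Omega'$ of excess at most $e$ satisfies $\kappa(\Omega')\le\ell(r,e)\,\kappa(\Omega)$.*

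*Proof.* Put $\sigma=\sigma(A,S)$ and let $\rho'$ be the residual of $\Omega_S$. By Assumption 1, $\Omega\subseteq\Omega_S$ near $x^*$.

Fix $M>\kappa(\Omega)$ and $\epsilon>0$ with $M(\sigma+1)\epsilon<1$. Given $x$, let $\bar x$ be a nearest point of $\Omega$, so that $\|\bar x-x^*\|\le2\|x-x^*\|$. If $x$ is close enough to $x^*$, then $c_i(\bar x)=0$ for all $i\in E$, and continuity of the gradients gives

$$|c_i(x)-\langle a_i,x-\bar x\rangle|\le\epsilon\,d(x,\Omega)\qquad(i\in E).$$

Using this first for the indices in $S$ and then for all indices, we obtain

$$|c_i(x)|\le\sigma\rho'(x)+(\sigma+1)\epsilon\,d(x,\Omega)\qquad(i\in E).$$

The other constraints are common to both systems and $\sigma\ge1$, so the right-hand side also bounds $\rho(x)$. The error bound for $\Omega$ now yields

$$d(x,\Omega)\le\frac{M\sigma}{1-M(\sigma+1)\epsilon}\,\rho'(x)$$

near $x^*$. In particular, $\rho'(x)=0$ implies $x\in\Omega$, so $\Omega_S$ is a reparametrization. Letting $\epsilon\downarrow0$ and $M\downarrow\kappa(\Omega)$ gives the estimate.

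Finally, take the inner product of the equation defining $\Lambda_0(\Omega_S)$ with the vector $\bar d$ of (1). This shows that the multipliers indexed by $J_+$ vanish. Thus $\Lambda_0(\Omega_S)$ is the space of linear relations among the $a_i$, $i\in S$, which has dimension $|S|-r$. □

### 3.1 Linear systems realizing the worst case

A residual that decreases at some points, as in Example 1, does not by itself force a comparable increase of the modulus. The points that determine the modulus may lie elsewhere. To obtain a lower bound, we attach each equation to its own facet of a three-dimensional cone.

Fix $\theta\in(0,\pi/2)$ and distinct unit vectors $u_1,\dots,u_q\in\mathbb R^2$. In $\mathbb R^3$, define

$$b_i=(u_i\sin\theta,\ \cos\theta),\qquad y^i=(u_i\cos\theta,\ -\sin\theta),\qquad\bar y=(0,0,-1),$$

and let $K=\{y\mid\langle b_i,y\rangle\le0,\ i=1,\dots,q\}$. The $b_i$ are unit vectors, and

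$$\langle b_i,y^i\rangle=0,\qquad\langle b_j,y^i\rangle<0\quad(j\ne i),\qquad\langle b_i,\bar y\rangle=-\cos\theta. \tag{3}$$

Comparing $K$ with each half-space, and moving along $\bar y$, we get

$$\max_i\langle b_i,y\rangle_+\le d(y,K)\le\frac{\max_i\langle b_i,y\rangle_+}{\cos\theta}. \tag{4}$$

**Theorem 2.** *Let $A=(a_1,\dots,a_q)$ span $\mathbb R^r$ and let $\epsilon\in(0,1)$. There is a system $\Omega$ of $q$ linear equalities and $q$ linear inequalities in $\mathbb R^{r+3}$, with subspace component of rank $r$ at $x^*=0$, such that every reparametrization $\Omega'$ of excess at most $e$ satisfies*

$$\kappa(\Omega')\ge(1-\epsilon)\,\sigma_e(A)\,\kappa(\Omega)>0.$$

*Consequently, $\ell(r,e)$ cannot be replaced by a smaller number in Theorem 1.*

*Proof.* For $\alpha,\beta>0$ and $x=(w,y)\in\mathbb R^r\times\mathbb R^3$, consider

$$h_i(x)=\langle a_i,w\rangle,\qquad g_i(x)=\alpha\langle a_i,w\rangle+\beta\langle b_i,y\rangle,\qquad i=1,\dots,q. \tag{5}$$

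Then $\Omega=\{0\}\times K$. The direction $(0,\bar y)$ shows that $J_-=\emptyset$, so the subspace component has rank $r$. Distances and residuals are positively homogeneous, so the moduli can be tested at points of any size.

Let $R=\max\{\|w\|\mid|\langle a_i,w\rangle|\le1\ \forall i\}$. If $\rho(x)\le1$, then $\|w\|\le R$ and $\langle b_i,y\rangle\le(1+\alpha)/\beta$ for all $i$. By (4),

$$0<\kappa(\Omega)\le R+\frac{1+\alpha}{\beta\cos\theta}.$$

Now let $\Omega'$ be a reparametrization of excess at most $e$, and let $S=I'$. Since $J_-=\emptyset$, no inequality has become an equality. The set $S$ spans. Otherwise, take a small $w\ne0$ orthogonal to all $a_j$, $j\in S$; then the positive multiples of $(w,\bar y)$ lie in $\Omega'\setminus\Omega$. As in Theorem 1, the excess equals $|S|-r$. Hence $\sigma:=\sigma(A,S)\ge\sigma_e(A)$.

Choose $w$ and $i$ such that

$$|\langle a_j,w\rangle|\le1\quad(j\in S),\qquad\langle a_i,w\rangle=-\sigma, \tag{6}$$

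and put $x=(w,\ ty^i+(\alpha\sigma/\beta)b_i)$. By (3), $g_i(x)=0$, and $g_j(x)<0$ for $j\ne i$ when $t$ is large. Thus $\rho'(x)\le1$, whereas (4) gives $d(x,\Omega)\ge\alpha\sigma/\beta$. Therefore

$$\frac{\kappa(\Omega')}{\kappa(\Omega)}\ge\frac{\alpha}{\beta R+(1+\alpha)/\cos\theta}\ \sigma_e(A). \tag{7}$$

For $\beta=1$, $\theta$ small and $\alpha$ large, the fraction on the right exceeds $1-\epsilon$. □

**Remark 1.** *Normalizing the gradients does not remove the loss. All the lower bounds of section 4 come from families of unit vectors. For such a family, take $\alpha=\sqrt{1-\beta^2}$. Every gradient in (5) then has length one, and the fraction on the right of (7) tends to $1/2$ as $\beta,\theta\downarrow0$.*

### 3.2 Reducibility to MFCQ does not bound the loss

Recall from [1] that *MFCQ-reducible* holds at $x^*$ if some reparametrization satisfies MFCQ. One might hope to replace Assumption 1 by MFCQ-reducible together with LEB. This is impossible for every $e$, even with $n=4$ and $r=1$.

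**Example 2** (MFCQ-reducible and LEB give no finite factor). Fix $e\ge0$ and $\alpha>0$, and take $q=e+1$ and $\theta=\pi/3$ in section 3.1. For $x=(w,y)\in\mathbb R\times\mathbb R^3$, let

$$h(x)=w,\qquad g_i(x)=\alpha w+\langle b_i,y\rangle,\qquad g_{q+i}(x)=-\alpha w-\langle b_i,y\rangle^2,\qquad i=1,\dots,q.$$

Then $\Omega=\{0\}\times K$. At $x^*=0$ we have $J_-=\{q+1,\dots,2q\}$ and $r=1$. Deleting all the constraints $g_{q+i}$ gives a reparametrization that satisfies MFCQ.

If $\|y\|\le1/2$ and $\langle b_i,y\rangle>0$, then

$$\tfrac12\langle b_i,y\rangle\le g_i(x)+g_{q+i}(x)\le2\rho(x).$$

By (4), $d(x,\Omega)\le|w|+8\rho(x)$ for $\|y\|\le 1/2$. Thus $\kappa(\Omega)\le9$, whatever the value of $\alpha$.

Let $\Omega'$ be a reparametrization of excess at most $e$. No $g_{q+i}$ is an equality in $\Omega'$, because it is negative at the feasible points $(0,t\bar y)$, $t>0$. The equality $h$ is retained, because $(t^2,t\bar y)$ satisfies all the inequalities for small $t>0$. Each retained $g_{q+i}$ contributes to $\Lambda_0(\Omega')$ the relation $\alpha\nabla h(0)+\nabla g_{q+i}(0)=0$, and these relations are linearly independent. Since $q=e+1$, some $g_{q+i}$ has been deleted.

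For this $i$, consider $x=(-s,\ ty^i+\alpha sb_i)$. We have $g_i(x)=0$. For any $t>0$ and all sufficiently small $s>0$, (3) shows that $g_j(x)$ and $g_{q+j}(x)$ are negative for $j\ne i$. Hence $\rho'(x)=s$ and $d(x,\Omega)\ge\alpha s$ at points arbitrarily close to $x^*$. It follows that

$$\kappa(\Omega')/\kappa(\Omega)\ge\alpha/9,$$

which is arbitrarily large.

## 4 The worst-case factor

We now evaluate $\ell(r,e)$. All our lower bounds come from the following observation.

**Lemma 1.** *Let $\Gamma$ be a symmetric positive semidefinite matrix with unit diagonal, rank at most $r$ and nullity at least $e+1$. If $|\Gamma_{ij}|\le\gamma$ for all $i\ne j$, where $\gamma>0$, then $\ell(r,e)\ge1/\gamma$.*

*Proof.* Realize $\Gamma$ as the Gram matrix of unit vectors in $\mathbb R^r$, and append an orthonormal basis of the orthogonal complement of their span. The resulting family $A$ spans $\mathbb R^r$ and has at least $r+e+1$ members. Any $S$ with $|S|\le r+e$ misses some index $i$, and $w=a_i/\gamma$ shows that $\sigma(A,S)\ge1/\gamma$. □

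### 4.1 A general bound and its equality cases

In this subsection, $N=r+e+1$ and $W=W(r,e)$. An *equiangular tight frame* of $N$ vectors in $\mathbb R^r$ is a family of $N$ unit vectors with $|\langle a_i,a_j\rangle|=1/W$ for all $i\ne j$. These are the families that attain Welch's bound [13, 14]. For $r=1$, any $N$ unit vectors qualify.

For a set $T$ of indices of a family $A$, let

$$v(T)=\det\sum_{j\in T}a_ja_j^{\top},$$

and let $Q(T)$ be the orthogonal projector of $\mathbb R^T$ onto the space of relations $\{z\mid\sum_{j\in T}z_ja_j=0\}$.

Suppose that $T$ spans, and write $Q=Q(T)$. This projector has rank $|T|-r$. Whenever $Q_{ii}>0$, we have

$$v(T\setminus\{i\})=Q_{ii}\,v(T),\qquad a_i=-\sum_{j\ne i}\frac{Q_{ij}}{Q_{ii}}\,a_j,\qquad Q(T\setminus\{i\})_{jj}=Q_{jj}-\frac{Q_{ij}^2}{Q_{ii}}. \tag{8}$$

The first identity, which also holds if $Q_{ii}=0$, is the matrix determinant lemma, because $Q_{ii}=1-a_i^\top(\sum_{j\in T}a_ja_j^\top)^{-1}a_i$. The second says that column $i$ of $Q$ is a relation. For the third, the relations that do not involve $a_i$ are exactly those orthogonal to this column, whose squared norm is $Q_{ii}$.

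**Lemma 2.** *Let $Q$ be an orthogonal projector of rank $e+1$, indexed by $0,\dots,N-1$, such that $Q_{ii}\le Q_{00}$ for all $i$. Then*

$$\sum_{j\ne0}\frac{|Q_{0j}|}{Q_{00}}\le W.$$

*If equality holds, then every diagonal entry equals $(e+1)/N$, and $|Q_{0j}|$ is the same for all $j\ne0$.*

*Proof.* The trace gives $Q_{00}\ge(e+1)/N$, with equality only if the diagonal is constant. Since $Q^2=Q$, we have $\sum_{j\ne0}Q_{0j}^2=Q_{00}-Q_{00}^2$. By the Cauchy-Schwarz inequality,

$$\sum_{j\ne0}\frac{|Q_{0j}|}{Q_{00}}\le\sqrt{(N-1)\Big(\frac1{Q_{00}}-1\Big)}\le\sqrt{\frac{(N-1)\,r}{e+1}}=W.$$

Equality in both steps gives the last statement. □

The inequality in the next theorem is the maximum-volume argument of [11]. The equality statement needs a further step, because Lemma 2 controls only one row of $Q$, and different selections may be spoiled by different discarded vectors. It is analogous to a theorem of König, Lewis and Lin on projection constants [8].

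**Theorem 3.** *For all $r$ and $e$, we have $\ell(r,e)\le W(r,e)$. Equality holds if, and only if, $\mathbb R^r$ contains an equiangular tight frame of $r+e+1$ vectors.*

*Proof.* If $A$ has fewer than $N$ members, then $\sigma_e(A)=1\le W$. Otherwise, choose $S$ of size $N-1$ that maximizes $v(S)$. Then $v(S)>0$, so $S$ spans. Take any index outside $S$, label it $0$, and put $T=S\cup\{0\}$. By maximality and the first identity in (8), $Q(T)$ satisfies the hypothesis of Lemma 2. The second identity then expresses $a_0$ through the vectors of $S$ with coefficients of $1$-norm at most $W$. By (2), $\sigma(A,S)\le W$.

If an equiangular tight frame exists, Lemma 1 gives $\ell(r,e)\ge W$.

Conversely, suppose that $\ell(r,e)=W$. We may assume $r\ge2$, so that $W>1$. Choose families $A^k$ with $1<\sigma_e(A^k)\to W$. Each has at least $N$ members. Let $v_k$ be the largest value of $v$ over the index sets of size $N-1$ in $A^k$. Call a sequence $(S^k)$ of such sets *almost maximal* if $v(S^k)/v_k\to1$.

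*Step 1: along any almost maximal sequence, all diagonal entries of $Q(S^k)$ tend to $e/(N-1)$.*

For large $k$, the set $S^k$ spans. Choose an index attaining the maximum in (2). It lies outside $S^k$, because $\sigma(A^k,S^k)\ge\sigma_e(A^k)>1$. Label this index $0$, label the elements of $S^k$ by $1,\dots,N-1$, and put $T^k=S^k\cup\{0\}$.

Let $Q$ be any limit point of the bounded sequence $Q(T^k)$. It is an orthogonal projector of rank $e+1$. By (8),

$$\frac{Q(T^k)_{ii}}{Q(T^k)_{00}}\le\frac{v_k}{v(S^k)},\qquad\sum_{j\ne0}\frac{|Q(T^k)_{0j}|}{Q(T^k)_{00}}\ge\sigma(A^k,S^k)\ge\sigma_e(A^k).$$

The first inequality gives $Q_{ii}\le Q_{00}$ for all $i$, and in particular $Q_{00}>0$. The second then shows that equality holds in Lemma 2. Hence $Q$ has constant diagonal $(e+1)/N$, and the numbers $Q_{jj}-Q_{0j}^2/Q_{00}$, $j\ne0$, are all equal.

By (8), these numbers are the corresponding limits of the diagonal entries of $Q(S^k)$, whose sum is $e$. Since the limit point was arbitrary, Step 1 follows.

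*Step 2: every row of a limit projector is controlled.*

Choose $S^k$ with $v(S^k)=v_k$, form $T^k$ as above, and pass to a subsequence along which $Q(T^k)\to Q$. We have seen that the diagonal of $Q$ is constant and positive. Therefore, for each $i$,

$$\frac{v(T^k\setminus\{i\})}{v_k}=\frac{Q(T^k)_{ii}}{Q(T^k)_{00}}\to1.$$

So Step 1 applies to each of the $N$ sequences $(T^k\setminus\{i\})$. The third identity in (8) gives

$$Q_{jj}-\frac{Q_{ij}^2}{Q_{ii}}=\frac e{N-1}\qquad\text{for all }i\ne j.$$

Substituting $Q_{ii}=Q_{jj}=(e+1)/N$, we find

$$Q_{ij}^2=\frac{r(e+1)}{N^2(N-1)}.$$

Thus $(N/r)(I-Q)$ is positive semidefinite of rank $r$, with unit diagonal and off-diagonal entries $\pm1/W$. It is the Gram matrix of the required frame. □

The vertices of a regular simplex form an equiangular tight frame of $r+1$ vectors, so $\ell(r,0)=r$. Together with Theorems 1 and 2, this settles the case of MFCQ.

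**Corollary 1.** *Under Assumption 1, and in particular under C-CRSC, some reparametrization satisfying MFCQ has $\kappa(\Omega')\le r\,\kappa(\Omega)$. For every $r$ and $\epsilon>0$, there is a system of $r+1$ linear equalities and $r+1$ linear inequalities in $\mathbb R^{r+3}$, with subspace component of rank $r$, for which every reparametrization satisfying MFCQ has $\kappa(\Omega')\ge(r-\epsilon)\,\kappa(\Omega)$.*

Other frames give further exact values. For instance, the frames obtained from Paley conference matrices [13] show that $\ell(r,r-1)=\sqrt{2r-1}$ whenever $2r-1$ is a prime power congruent to $1$ modulo $4$.

### 4.2 Keeping one redundant constraint

For $e=1$, Theorem 3 gives about $r/\sqrt2$. The true leading constant is $2/3$. To reach it, we replace $v$, which is a sum of squared determinants, by a weak $\ell^3$ norm of the same determinants.

**Theorem 4.** *For every $r$, we have $\ell(r,1)\le(2r+1)/3$.*

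*Proof.* We may assume that $A$ has at least $N=r+2$ members. For an index set $B$ of size $r$, let $\Delta(B)=|\det(a_j)_{j\in B}|$. For $|S|=r+1$, define

$$\Phi(S)=\max_{\emptyset\ne H\subseteq S}\ |H|^{-2/3}\sum_{j\in H}\Delta(S\setminus\{j\}).$$

Choose $S$ that maximizes $\Phi$. Then $\Phi(S)>0$, so $S$ spans. Take an index outside $S$ and label it $0$. Label the elements of $S$ by $1,\dots,r+1$, and put $T=S\cup\{0\}$. Let $w$ satisfy $|\langle a_j,w\rangle|\le1$ for $j\in S$, and set $M=\langle a_0,w\rangle$. Since $w$ may be replaced by $-w$, it suffices to prove that $M+1\le2N/3$.

Define a skew-symmetric matrix $D$, indexed by $T$, by

$$D_{ij}=(-1)^{i+j}\det(a_l)_{l\in T\setminus\{i,j\}}\qquad(i<j),$$

with the columns in increasing order. Cramer's relation among the $r+1$ vectors indexed by $T\setminus\{i\}$ reads $\sum_jD_{ij}a_j=0$. Moreover, $\Phi(T\setminus\{i\})\le\Phi(S)$ gives

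$$\sum_{j\in G}|D_{ij}|\le|G|^{2/3}\,\Phi(S)\qquad\text{for all }i\in T\text{ and }G\subseteq T\setminus\{i\}. \tag{9}$$

Define $z\in[-1,1]^T$ by $z_0=-1$ and $z_j=\langle a_j,w\rangle$ for $j\in S$. Cramer's relation yields

$$(Dz)_i=-(M+1)D_{i0}.$$

Let $H$ attain the maximum in $\Phi(S)$, and put $\eta=|H|$. For $i\in H$, choose $\xi_i\in\{-1,1\}$ with $-\xi_iD_{i0}=|D_{i0}|$, and set $\xi_i=0$ for $i\notin H$. A linear function attains its maximum over a cube at a vertex. So there is $s\in\{-1,1\}^T$ with

$$(M+1)\,\eta^{2/3}\,\Phi(S)=\xi^\top Dz\le\xi^\top Ds. \tag{10}$$

Split $H$ into $H_+=\{i\in H\mid\xi_i=s_i\}$ and $H_-=\{i\in H\mid\xi_i=-s_i\}$. By skew-symmetry,

$$\sum_{i,j\in H_+}\xi_iD_{ij}s_j=0,\qquad\sum_{i,j\in H_-}\xi_iD_{ij}s_j=0.$$

We discard these terms and apply (9), with $G=T\setminus H_+$ for $i\in H_+$ and $G=T\setminus H_-$ for $i\in H_-$. This gives

$$\xi^\top Ds\le\Big(|H_+|\,(N-|H_+|)^{2/3}+|H_-|\,(N-|H_-|)^{2/3}\Big)\Phi(S).$$

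The function $t\mapsto t(N-t)^{2/3}$ is concave on $[0,N]$, so the right-hand side is at most $\eta\,(N-\eta/2)^{2/3}\,\Phi(S)$. By (10) and the arithmetic-geometric mean inequality,

$$M+1\le\eta^{1/3}\Big(N-\frac\eta2\Big)^{2/3}\le\frac{\eta+2(N-\eta/2)}3=\frac{2N}3.\qquad\square$$

**Remark 2.** *The upper bounds in Theorems 3 and 4 use maximality only against the exchange of a single index. A suitable reparametrization can therefore be found from the gradients at $x^*$: start from a spanning set of the right size, and exchange indices as long as $v$, respectively $\Phi$, increases.*

### 4.3 Matching lower bounds

The next construction is due to Bukh and Cox [6]. We include its short verification.

**Lemma 3.** *Let $C$ be a symmetric matrix of order $N_0$, with unit diagonal and entries in $[-1,1]$. Suppose that its largest eigenvalue $\tau>1$ has multiplicity $k\ge e+1$. Then $\ell(r,e)\ge t\tau-1$ for every integer $t\ge1$ with $tN_0-k\le r$.*

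*Proof.* Let $U$ be the $t\times t$ all-ones matrix, and put

$$\Gamma=\frac{t\tau I-C\otimes U}{t\tau-1}.$$

The largest eigenvalue of $C\otimes U$ is $t\tau$, with multiplicity $k$. Thus $\Gamma$ is positive semidefinite, with nullity $k$ and rank $tN_0-k$. It has unit diagonal, and its other entries have absolute value at most $1/(t\tau-1)$. Now apply Lemma 1. □

**Corollary 2.** *For every $r$,*

$$2\Big\lfloor\frac{r+2}3\Big\rfloor-1\le\ell(r,1)\le\frac{2r+1}3.$$

*In particular, $\ell(r,1)=(2r+1)/3$ when $r\equiv1\pmod3$.*

*Proof.* The $3\times3$ matrix with diagonal entries $1$ and off-diagonal entries $-1$ has eigenvalues $2,2,-1$. Apply Lemma 3 with $t=\lfloor(r+2)/3\rfloor$, and Theorem 4. □

Orthonormal bases of $\mathbb R^k$ are *mutually unbiased* if any two vectors from different bases have inner product $\pm1/\sqrt k$. The Gram matrix $G$ of $\nu\ge2$ such bases has the eigenvalue $\nu$ with multiplicity $k$, and its other eigenvalues are zero. So $C=I+\sqrt k\,(G-I)$ has unit diagonal, entries in $\{0,\pm1\}$, and largest eigenvalue $1+(\nu-1)\sqrt k$ with multiplicity $k$. When such bases exist, Lemma 3 gives

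$$\ell(r,e)\ge t(\nu-1)\sqrt k\qquad\text{if }k\ge e+1,\quad t\ge1,\quad(t\nu-1)k\le r. \tag{11}$$

**Theorem 5.** *The following statements hold:*

1. *$\ell(r,e)\ge W(r,e)/6$ whenever $e\le r^2/32$;*
2. *$\ell(r,e)/W(r,e)\to1$ as $e\to\infty$ and $r/e\to\infty$.*

*Proof.* For item 1, let $k$ be the power of two with $e+1\le k<2(e+1)$.

Suppose first that $k\le r$. The standard basis and a normalized Sylvester-Hadamard basis of $\mathbb R^k$ are mutually unbiased. Take $t=\lfloor(r+k)/(2k)\rfloor\ge1$. Then $(2t-1)k\le r<(2t+1)k\le3tk$. By (11) and $e\le r$,

$$\ell(r,e)\ge t\sqrt k\ge\frac r{\sqrt{18(e+1)}}\ge\frac{W(r,e)}6.$$

Suppose now that $k>r$. Then $2(e+1)>r$, so $W(r,e)^2=r+r(r-1)/(e+1)<3r$. Also $e\ge1$, which forces $r\ge6$. Let $k'\ge4$ be the largest power of four not exceeding $r$. The Kerdock construction provides $k'/2+1$ mutually unbiased bases of $\mathbb R^{k'}$ [7]. Their Gram matrix has rank $k'$ and nullity $k'^2/2>r^2/32\ge e$. By Lemma 1,

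$$\ell(r,e)\ge\sqrt{k'}>\sqrt r/2>W(r,e)/6.$$

For item 2 we use the bases of Wocjan and Beth [15]. Fix $\nu\ge2$, and consider the integers $s=2^a12^b$ with $a\ge0$ and $3^b\ge\nu$. Kronecker products of Hadamard matrices of orders $2$ and $12$ give a Hadamard matrix of order $s$.

The ring $\mathcal R=\mathbb F_{2^{a+2b}}\times\mathbb F_{3^b}$ has $s$ elements, and it contains $\nu$ elements $\omega_1,\dots,\omega_\nu$ whose pairwise differences are invertible. For each $i$, the lines

$$\{(x,\omega_ix+y)\mid x\in\mathcal R\},\qquad y\in\mathcal R,$$

partition $\mathcal R^2$. Two lines with different slopes share exactly one point. On each line of slope $\omega_i$, place the $s$ rows of the Hadamard matrix divided by $\sqrt s$, and extend them by zero. This gives an orthonormal basis of $\mathbb R^{s^2}$ for each $i$, and these $\nu$ bases are mutually unbiased.

Since $\log12/\log2$ is irrational, the ratio of consecutive admissible values of $s$ tends to one. As $e\to\infty$, we can therefore choose $k=s^2\ge e+1$ with $k/e\to1$. If also $r/e\to\infty$, then $t=\lfloor r/(\nu k)\rfloor\to\infty$, and (11) gives

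$$\ell(r,e)\ge(1-o(1))\Big(1-\frac1\nu\Big)\frac r{\sqrt e}.$$

In this regime $W(r,e)=(1+o(1))\,r/\sqrt e$. Since $\nu$ is arbitrary, Theorem 3 completes the proof. □

## 5 On the size of the Lagrange multipliers

Reduction to MFCQ makes the multiplier set compact, but it can also move this set away from the origin. The same constant governs this effect.

Let $\pi(f,\Omega)$ be the least $1$-norm of a Lagrange multiplier at $x^*$ for the objective $f$. Define $\pi(f,\Omega')$ likewise, with multipliers of free sign for the constraints turned into equalities.

**Theorem 6.** *Fix $r$ and $e$.*

1. *Under Assumption 1, there is a reparametrization $\Omega'$ of excess at most $e$ that satisfies both $\kappa(\Omega')\le\ell(r,e)\,\kappa(\Omega)$ and $\pi(f,\Omega')\le\ell(r,e)\,\pi(f,\Omega)$ for every $f$ having $x^*$ as a KKT point.*
2. *For every $L<\ell(r,e)$, there is a linear system with subspace component of rank $r$ that has the following property. For each reparametrization $\Omega'$ of excess at most $e$, some linear $f$ is minimized over $\Omega$ at $x^*$ and satisfies $\pi(f,\Omega')>L\,\pi(f,\Omega)$.*

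*Proof.* For item 1, take $\Omega'=\Omega_S$ with $S$ attaining $\sigma_e(A)$. Theorem 1 gives the bound on the modulus. In a stationarity equation for $\Omega$, replace each $a_i$, $i\in E$, by its optimal representation in (2), and keep the multipliers indexed by $J_+$. The result is a multiplier for $\Omega_S$, and its $1$-norm has grown by a factor of at most $\sigma_e(A)$.

For item 2, choose $A$ with $\sigma_e(A)>L$ and use the system (5). Given $\Omega'$, take $S$, $\sigma$, $w$ and $i$ as in (6). The function $f(x)=-\beta\langle b_i,y\rangle$ is minimized over $\Omega$ at $0$. For the original system, $\mu_i=1$ and $\lambda_i=-\alpha$, with all other entries zero, form a multiplier. Hence $0<\pi(f,\Omega)\le1+\alpha$.

Any multiplier for $\Omega'$ satisfies $\sum_j\mu_jb_j=b_i$ with $\mu\ge0$. Taking the inner product with $y^i$ and using (3), we get $\mu_j=0$ for $j\ne i$, and then $\mu_i=1$. The remaining equation is

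$$\sum_{j\in S}\lambda_ja_j=-\alpha a_i.$$

Its inner product with $w$ gives $\|\lambda\|_1\ge\alpha\sigma$. Thus

$$\frac{\pi(f,\Omega')}{\pi(f,\Omega)}\ge\frac{1+\alpha\,\sigma_e(A)}{1+\alpha},$$

which exceeds $L$ for large $\alpha$. □

**Remark 3.** *In item 2 it is essential that the reparametrization is chosen before the objective. For a fixed $f$, some multiplier of least $1$-norm is supported on linearly independent gradients. Complete the part of its support that lies in $E$ to a basis $S$ of $V$. Under Assumption 1, $\Omega_S$ is then a reduction to MFCQ that retains this multiplier, as in [1, Lemma 6].*

## 6 Conclusions

Under C-CRSC, removing degeneracy has a bounded but unavoidable worst-case cost in the error bound modulus. The factor is exactly $r$ for reductions to MFCQ, and it is $2r/3+O(1)$ when one redundant equation is kept. It is asymptotic to $r/\sqrt e$ when $e$ and $r/e$ are both large. Linear constraints are already the worst case. Under MFCQ-reducible and LEB alone, the cost is unbounded.

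Two questions are not settled here. The first is the exact value of $\ell(r,e)$ outside the cases covered by Theorem 3 and Corollary 2. For $e=2$, apply Lemma 3 to the identity plus a symmetric conference matrix of order six. Together with Theorem 3, this gives

$$\Big(\frac{1+\sqrt5}6-o(1)\Big)r\le\ell(r,2)\le\Big(\frac1{\sqrt3}+o(1)\Big)r,$$

so the leading constant lies between $0.539$ and $0.578$.

The second question concerns systems with $J_+=\emptyset$, such as systems of equations. Our upper bounds apply to them, but the construction in Theorem 2 uses inequalities in $J_+$. We do not know whether the factor $r$ can be lowered for this subclass when distances are Euclidean.

## References

[1] R. Andreani, M. da Rosa, and L. D. Secchin. Reparametrization of feasible sets: new constraint qualifications for nonlinear programming and their properties. Preprint, version of January 9, 2025.

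[2] R. Andreani, G. Haeser, M. da Rosa, and T. P. Silveira. Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. arXiv:2612.11373, 2026.

[3] R. Andreani, G. Haeser, M. L. Schuverdt, and P. J. S. Silva. Two new weak constraint qualifications and applications. *SIAM Journal on Optimization*, 22(3):1109–1135, 2012.

[4] A. Barvinok. Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices*, 2014(16):4341–4356, 2014.

[5] S. Brazitikos. Quantitative Helly-type theorem for the diameter of convex sets. *Discrete & Computational Geometry*, 57:494–505, 2017.

[6] B. Bukh and C. Cox. Nearly orthogonal vectors and small antipodal spherical codes. *Israel Journal of Mathematics*, 238:359–388, 2020.

[7] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proceedings of the London Mathematical Society*, 75(2):436–480, 1997.

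[8] H. König, D. R. Lewis, and P.-K. Lin. Finite dimensional projection constants. *Studia Mathematica*, 75:341–358, 1983.

[9] D. Krieg, K. Pozharska, M. Ullrich, and T. Ullrich. Sampling projections in the uniform norm. arXiv:2401.02220, 2024.

[10] S. Lu. Implications of the constant rank constraint qualification. *Mathematical Programming*, 126(2):365–392, 2011.

[11] A. Mikhalev and I. V. Oseledets. Rectangular maximum-volume submatrices and their applications. *Linear Algebra and its Applications*, 538:187–211, 2018.

[12] L. Minchenko. Note on Mangasarian–Fromovitz-like constraint qualifications. *Journal of Optimization Theory and Applications*, 182(3):1199–1204, 2019.

[13] T. Strohmer and R. W. Heath. Grassmannian frames with applications to coding and communication. *Applied and Computational Harmonic Analysis*, 14(3):257–275, 2003.

[14] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20(3):397–399, 1974.

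[15] P. Wocjan and T. Beth. New construction of mutually unbiased bases in square dimensions. *Quantum Information and Computation*, 5(2):93–101, 2005.
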